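# Robust subgaussian estimation beyond VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depersin showed that the mean of a heavy-tailed, adversarially corrupted sample can be estimated in any norm with a complexity term given by the VC-dimension of the extreme points of the dual ball. We replace this term by a geometric quantity, the *self-normalized dimension* of the norm, without strengthening the assumptions on the data. It never exceeds the VC-dimension by more than a logarithmic factor, and it can be exponentially smaller. For all symmetric norms and all unitarily invariant norms it is equivalent to the Dvoretzky dimension, which gives the minimax rate under a weak variance bound. We also show that the Dvoretzky dimension itself is not attainable for every norm.

## 1 Introduction

An estimator of the mean of a random vector in $\mathbb R^d$ should withstand two departures from the Gaussian model.

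- **Outliers.** An adversary inspects the $N$ observations and replaces a fraction $\varepsilon$ of them.
- **Heavy tails.** The clean observations have only a covariance matrix $\Sigma$, which is unknown. Confidence $1-\delta$ should still cost only an additive term of order $\sqrt{\log(1/\delta)/N}$.

Fix a norm $\|\cdot\|$ with dual unit ball $\mathcal B^*$, and let $\mathcal B_0^*$ be the set of extreme points of $\mathcal B^*$. The weak variance is $\sigma^2=\sup_{u\in\mathcal B^*}\langle u,\Sigma u\rangle$. Depersin [8, Theorem 2] proved that a median-of-means (MOM) estimator satisfies, with probability $1-\delta$,

$$
\|\hat\mu-\mu\|\lesssim\sigma\left(\sqrt{\frac{\mathcal C}{N}}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt\varepsilon\right)
\quad\text{when } N\ge C\big(\mathcal C+\log(1/\delta)+\varepsilon N\big).\tag{1}
$$

His complexity is $\mathcal C=\mathrm{VC}(\mathcal B_0^*)$, the VC-dimension of the half-spaces $\{x:\langle x,u\rangle\ge0\}$, $u\in\mathcal B_0^*$.

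This complexity is at least $d$ for every smooth norm. The other general estimates do not remove the difficulty. The Rademacher bounds of [12, 9] give a complexity of order $d$ in the worst case, whatever the norm (Remark 1). The chaining estimator of [3] must be given the $L_2$ distances between linear forms.

In this work we prove (1) for every norm with $\mathcal C=D$, the self-normalized dimension defined in Section 2.1. We compute $D$ for all symmetric and all unitarily invariant norms, and show that it is minimax optimal for them. For instance, for $2\le p<\infty$:

| Norm | Order of $\mathrm{VC}(\mathcal B_0^*)$ | Order of $D$ (optimal) |
|---|---|---|
| $\ell_p$ on $\mathbb R^d$ | $d$ | $\min(p,\log ed)\,d^{2/p}$ |
| Schatten $p$-norm on $n\times m$ matrices, $n\le m$ | $nm$ | $n^{2/p}m$ |

The estimator averages truncated linear forms over random directions, an idea of Catoni and Giulini [5], who used Gaussian directions. Our main step is a duality argument which produces, for an arbitrary norm, random directions that are optimal for this method up to constants. We do not claim that $D$ is minimax optimal for every norm.

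Throughout, $c$, $C$ and the constants hidden in $\lesssim$ and $\asymp$ are absolute.

## 2 Warm-up: self-normalized dimension, random directions and mean estimation

**Setting 1.** The vectors $Y_1,\dots,Y_N\in\mathbb R^d$ are i.i.d., with unknown mean $\mu$ and unknown covariance $\Sigma$. We observe $X_1,\dots,X_N$, where $X_i=Y_i$ outside a set $\mathcal O$ with $|\mathcal O|\le\varepsilon N$. This set and the replacement values may depend on the whole clean sample.

We write $\mathcal B$ for the unit ball of $\|\cdot\|$, $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean norm. For positive semidefinite $S$, put

$$\sigma^2(S)=\sup_{u\in\mathcal B^*}\langle u,Su\rangle,\qquad \mathcal S=\{S\succeq0:\sigma(S)\le1\}.$$

The set $\mathcal S$ is compact and convex, and $\sigma=\sigma(\Sigma)$.

### 2.1 Self-normalized dimension

**Definition 1.** A pair $(Z,S)$, formed by a random vector and a random matrix, is *admissible* if $S\in\mathcal S$ almost surely and

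$$\mathbb E\exp\Big(\langle Z,u\rangle-\tfrac12\langle u,Su\rangle\Big)\le2\qquad\text{for all }u\in\mathbb R^d.$$

The *self-normalized dimension* and the *Dvoretzky dimension* of the norm are

$$D=\sup_{(Z,S)\text{ admissible}}(\mathbb E\|Z\|)^2,\qquad k=\sup_{S\in\mathcal S,\ G\sim\mathcal N(0,S)}(\mathbb E\|G\|)^2 .$$

Admissibility says that $Z$ is subgaussian with a random variance proxy, which may depend on $Z$. Up to the constant 2, this is the canonical assumption of the theory of self-normalized processes [7]. By the Dvoretzky–Milman theorem, $k$ is of the order of the largest dimension of a 2-Euclidean subspace.

**Proposition 1.** *Write $\mathrm{VC}=\mathrm{VC}(\mathcal B_0^*)$.*

1. *$2/\pi\le k\le D\lesssim\sqrt{dk}\lesssim d$.*
2. *$D\lesssim \mathrm{VC}\,\log(e+d/\mathrm{VC})$.*
3. *If $\|\cdot\|'\le\|\cdot\|\le\lambda\|\cdot\|'$, the self-normalized dimensions of the two norms differ by a factor at most $\lambda^2$.*
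4. *If $\|x\|=\max_{i\le M}\|A_ix\|_i$, with linear maps $A_i$ and norms $\|\cdot\|_i$ of self-normalized dimensions $D_i$, then $D\lesssim\max_iD_i+\log M$.*

### 2.2 Random directions

We write $\bar\nu$ for the mean of a probability measure $\nu$, and $\mathrm{KL}$ for relative entropy.

**Definition 2.** A *randomization* of the dual ball is a finite family $\mathcal P$ of probability measures on $\mathbb R^d$, with finite second moments, such that:

- every $\bar\nu$ belongs to $\mathcal B^*$, and $\max_{\nu\in\mathcal P}\langle x,\bar\nu\rangle\ge\|x\|/2$ for all $x$;
- there is a probability measure $\pi$ with $\mathrm{KL}(\nu\|\pi)\le1$ for all $\nu\in\mathcal P$.

We attach to it the quantities

$$\rho^2(S)=\max_{\nu\in\mathcal P}\int\langle u,Su\rangle\,d\nu(u),\qquad\Lambda=\sup_{x\in\mathcal B}\rho^2(xx^T).$$

The following lemma is the core of the paper.

**Lemma 1.** *Every norm has a randomization such that $\rho^2(S)\le32D\,\sigma^2(S)$ for all $S\succeq0$.*

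Conversely, Lemma 3 below shows that every randomization has $\sup_{S\in\mathcal S}\rho^2(S)\gtrsim D$.

We now define the estimator. Fix a randomization and an integer $K\ge1$. Let $\nu^{(K)}$ be the law of the average of $K$ independent draws from $\nu$, and let $\psi(y)=\max(-1,\min(1,y))$. For a center $a\in\mathbb R^d$ and a scale $t>0$, put

$$F(a,t)=\max_{\nu\in\mathcal P}\left\{\left|\sum_{i=1}^N\int\psi\Big(\frac{\langle X_i-a,u\rangle}t\Big)d\nu^{(K)}(u)\right|+\sum_{i=1}^N\int\psi^2\Big(\frac{\langle X_i-a,u\rangle}t\Big)d\nu^{(K)}(u)\right\}.$$

Call $(a,t)$ *accepted* if $F(a,t)<7K$. The estimator $\hat\mu_K$ is the lexicographically smallest point of

$$\bigcap_{(a,t)\text{ accepted}}\Big(a+\frac{56Kt}N\,\mathcal B\Big).\tag{2}$$

It uses no bound on $\Sigma$ and no preliminary estimate of $\mu$.

**Lemma 2.** *Suppose that $K\ge|\mathcal O|$ and $N\ge224(K+\Lambda)$. Then the set (2) is nonempty and, with probability at least $1-e^{-K}$,*

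$$\|\hat\mu_K-\mu\|\le140\sqrt{\frac{\rho^2(\Sigma)+K\sigma^2}N}.$$

### 2.3 Mean estimation

We use the randomization of Lemma 1, so that $\hat\mu_K$ depends only on the data, the norm and $K$.

**Theorem 1.** *Consider Setting 1 and any norm on $\mathbb R^d$. If $K\ge\max(1,|\mathcal O|)$ and $N\ge224(K+32D)$, then, with probability at least $1-e^{-K}$,*

$$\|\hat\mu_K-\mu\|\le140\,\sigma\sqrt{\frac{K+32D}N}.$$

Taking $K=\lceil\max(\log(1/\delta),\varepsilon N)\rceil$ gives (1) with $\mathcal C=D$. Both $D$ and $\mathrm{VC}(\mathcal B_0^*)$ are determined by the norm, so one can choose between $\hat\mu_K$ and the estimator of [8] before seeing the data. Hence (1) holds for every norm with

$$\mathcal C=\min\big(D,\mathrm{VC}(\mathcal B_0^*)\big).$$

By Proposition 1, the second entry can gain at most a logarithm over the first.

We compare this with the following lower bound, which collects standard arguments (see [9] for its Gaussian part).

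**Proposition 2.** *Let $\delta\le1/4$ and $\sigma>0$. For every estimator there is an instance of Setting 1, with weak variance at most $\sigma^2$, in which*

$$\|\hat\mu-\mu\|\ge c\,\sigma\Big(\sqrt{k/N}+\sqrt{\log(1/\delta)/N}+\sqrt\varepsilon\Big)$$

*with probability greater than $\delta$.*

Theorem 1 is therefore minimax optimal under a weak variance bound whenever $D\asymp k$. Since $D\lesssim\sqrt{dk}$, we also get a criterion valid for all norms: along a sequence of normed spaces, (1) can hold with $\mathcal C=o(d)$ if and only if $k=o(d)$.

**Remark 1.** The bounds of [12, 9] have $\mathbb E\|N^{-1/2}\sum_i\epsilon_i(Y_i-\mu)\|$ in place of $\sigma\sqrt{\mathcal C}$, where the $\epsilon_i$ are random signs. Put any norm in John's position. Then $\sigma(I)\le1$, and there are contact points $x_j$ of norm one and weights $c_j$ with $\sum c_jx_jx_j^T=I$ and $\sum c_j=d$. Let $Y=\pm\sqrt{dN}x_j$ with probability $c_j/(2dN)$ each, and $Y=0$ otherwise. Then $\Sigma=I$, and with probability at least $1/e$ exactly one observation is nonzero. So the Rademacher term is at least $\sqrt d/e$.

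**Remark 2.** Lemma 2 retains the covariance structure. For the Euclidean norm, take the measures $\mathcal N(v,I)$ with $v$ in a $1/2$-net of the sphere, as in [5]. Then $\rho^2(\Sigma)\le2\operatorname{Tr}\Sigma$ and $\Lambda\le2$, and we recover the known optimal Euclidean rate.

## 3 Symmetric norms and other estimation tasks

### 3.1 Symmetric norms

A norm is symmetric if it is invariant under permutations and sign changes of the coordinates. For such a norm, put

$$\mathcal A=\Big\{s\in\mathbb R_+^d:\ \sum_js_j^2v_j^2\le1\text{ for all }v\in\mathcal B^*\Big\}.$$

**Theorem 2.** *For every symmetric norm,*

$$D\asymp k\asymp\max_{s\in\mathcal A}\Big\|\big(s_j\sqrt{\log(ed/j)}\big)_{j\le d}\Big\|^2 .$$

For $\ell_p$ with $p\ge2$ we have $\mathcal A=[0,1]^d$, which gives the first line of the table. The same holds for the Euclidean norm of the $r$ largest coordinates, and we recover the complexity $r\log(ed/r)$ of sparse estimation found in [8].

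### 3.2 Matrix and covariance estimation

A unitarily invariant norm on real $n\times m$ matrices, $n\le m$, is a symmetric norm $\|\cdot\|_E$ of the $n$ singular values. Let $\mathcal A_E$ be the set $\mathcal A$ associated with $\|\cdot\|_E$.

**Theorem 3.** *For every unitarily invariant norm,*

$$D\asymp k\asymp m\max_{s\in\mathcal A_E}\|s\|_E^2.$$

Applied to the matrices $X_iX_i^T$ when $\mu=0$, this estimates a $d\times d$ covariance matrix in Schatten $p$-norm, $p\ge2$, with complexity $d^{1+2/p}$. The weak variance is then that of $Y_1Y_1^T$ in this norm.

Proposition 1 gives further sharp cases. Consider the operator norm from $\ell_2^m$ to a symmetric space $E$. Items 3 and 4, applied with a $1/2$-net of the sphere, give $D\lesssim m+D(E)$. This space of operators contains both $\ell_2^m$ and $E$, so $D\asymp k\asymp m+k(E)$.

## 4 A norm for which Gaussian data are not the hardest

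Theorems 2 and 3 suggest that (1) might always hold with $\mathcal C=k$. This is false, even without outliers and for arbitrarily large samples.

**Theorem 4.** *For infinitely many $d$ there is a norm on $\mathbb R^d$ with $k\lesssim\log d$ and $D\lesssim d^{1/5}$ that has the following property. For every $N\ge d^{1/5}$ and every estimator, there is a distribution with $\sigma\le1$ for which, on an uncorrupted sample,*

$$\mathbb P\left(\|\hat\mu-\mu\|\ge c\sqrt{\frac{d^{1/5}}{N\log d}}\right)\ge\frac12 .$$

For this norm, Theorem 1 is sharp up to a factor $\sqrt{\log d}$, while the Gaussian lower bound misses the truth by a power of $d$.

Depersin [8, Section 2.3] asks whether the term $\mathbb E\|G\|/\sqrt N$, with $G\sim\mathcal N(0,\Sigma)$, can be reached in general. Theorem 4 shows that in Setting 1 it cannot, even after maximizing this term over all covariances with the same weak variance.

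## 5 Conclusion: related work and discussion

The VC bound (1) was extended to a MOM version of Tukey's median in [16], with the same complexity. Bartl and Mendelson [3] reach Gaussian widths for general function classes when the $L_2$ distances are known up to constants.

Aden-Ali et al. [2] determine the minimax expected $\ell_p$ error for identity covariance and clean data, and the high-probability error for $p=\infty$. They also show that projection-based MOM estimators, such as the one in [8], can be polynomially suboptimal for $p>2$. A change of estimator was thus necessary for Theorem 1.

On the technical side, smoothing over random directions and the rank-one Gaussian perturbation of Section 6.5 come from [5]. Abdalla and Zhivotovskiy [1] combine this method with clipping to handle corruption. Related variational bounds appear in [4] for norms of random vectors and in [6] for self-normalized processes. The choice of scale in (2) follows Lepski's principle, and the sampling of coordinates in Section 6.4 is a form of Maurey's empirical method.

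Two questions remain. We have not identified the optimal complexity for a general norm, which lies between $k$ and $\min(D,\mathrm{VC}(\mathcal B_0^*))$ up to constants. Also, Lemma 1 is an existence statement, and we give no efficient algorithm for $\hat\mu_K$.

## 6 Proofs

We use three standard tools. The first is the Donsker–Varadhan inequality: for $\nu$-integrable $f$,

$$\int f\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^f\,d\pi.\tag{3}$$

The second describes averaging. The measure $\nu^{(b)}$ has mean $\bar\nu$, and

$$\mathrm{KL}(\nu^{(b)}\|\pi^{(b)})\le b\,\mathrm{KL}(\nu\|\pi),\qquad\int\langle u,Su\rangle d\nu^{(b)}\le\langle\bar\nu,S\bar\nu\rangle+\frac1b\int\langle u,Su\rangle d\nu.\tag{4}$$

The third is Fan's minimax theorem [10]. Let $f(x,y)$ be concave and continuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\inf_y\max_xf=\max_x\inf_yf$.

### 6.1 Facts about the self-normalized dimension

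**Lemma 3.** *Let $V\subset\alpha\mathcal B^*$ satisfy $\|x\|\le\sup_{v\in V}\langle x,v\rangle$ for all $x$. Let $\pi_1,\dots,\pi_M$ be probability measures and let $H\ge1$. Suppose that every $v\in V$ is the mean of a probability measure $\nu_v$ with*

$$\min_i\mathrm{KL}(\nu_v\|\pi_i)\le H,\qquad\sup_{S\in\mathcal S}\int\langle u,Su\rangle d\nu_v\le R^2.$$

*Then $D\le12HR^2+6\alpha^2\log M$.*

*Proof.* Let $b=\max(1,\lceil H^{-1}\log M\rceil)$ and $\pi=M^{-1}\sum_i\pi_i^{(b)}$. By (4), we have $\mathrm{KL}(\nu_v^{(b)}\|\pi)\le bH+\log M\le2bH$. Also, for $S\in\mathcal S$,

$$\int\langle u,Su\rangle d\nu_v^{(b)}\le r^2:=\min(\alpha,R)^2+R^2/b.$$

Let $(Z,S)$ be admissible and $\lambda>0$. Apply (3) and take the supremum over $v$:

$$\lambda\|Z\|\le\frac{\lambda^2r^2}2+2bH+\log\int e^{\lambda\langle Z,u\rangle-\lambda^2\langle u,Su\rangle/2}d\pi(u).$$

By Jensen's inequality and Fubini's theorem, the last term has expectation at most $\log2\le bH$. Optimizing in $\lambda$ gives $D\le6bHr^2$. We conclude with $bH\le H+\log M$. ∎

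Applying Lemma 3 to Dirac masses at the points of a 1-net of $2\mathcal B^*$ shows that $D\lesssim d$. Gaussian vectors give admissible pairs, so $D\ge k$. A one-dimensional Gaussian vector gives $k\ge2/\pi$. In particular $0<D<\infty$.

**Proof of Lemma 1.** Let $T\subset\frac34\mathcal B^*$ be a finite $1/8$-net of $\frac34\mathcal B^*$ for the dual norm. Put $\varphi(g)=g\log g-g+1\ge0$.

*Step 1: a game.* Let $\omega$ be a finitely supported probability measure on pairs $(u,g)\in\mathbb R^d\times\mathbb R_+^T$. For $(v,S,z)\in T\times\mathcal S\times16\mathcal B$, define

$$\Phi(\omega;v,S,z)=\int\Big[\varphi(g_v)+g_v\Big(\frac{\langle u,Su\rangle}{2D}-\langle z,u\rangle\Big)\Big]d\omega(u,g)+\langle z,v\rangle .$$

We claim that $\inf_\omega\max_{v,S,z}\Phi\le1$.

The probability measures on $T\times\mathcal S\times16\mathcal B$ form a weakly compact convex set, and $\Phi$ is affine in $\omega$. By the minimax theorem, it suffices to show that $\inf_\omega\mathbb E\,\Phi(\omega;V,S,Z)\le1$ for every random triple $(V,S,Z)$ with values in $T\times\mathcal S\times16\mathcal B$. As $\Phi$ is affine in $(S,z)$, we may replace $S$ and $Z$ by their conditional expectations given $V$. Thus $S=S_V$ and $Z=z_V$.

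Given $u$, let $\omega$ be the Dirac mass at $(u,g)$, where

$$g_v=\exp\Big(\langle z_v,u\rangle-\frac{\langle u,S_vu\rangle}{2D}\Big).$$

Then $\mathbb E\Phi=1-\mathbb Eg_V+\mathbb E\langle Z,V\rangle$. Consequently

$$\inf_\omega\mathbb E\Phi\le1-A+\mathbb E\|Z\|,\qquad A:=\sup_u\mathbb E\exp\Big(\langle Z,u\rangle-\frac{\langle u,Su\rangle}{2D}\Big)\ge1 .$$

If $A=\infty$ there is nothing to prove. Otherwise let $\beta=\max(1,\log_2A)\le A$. Since $\beta\ge1$, Jensen's inequality gives

$$\mathbb E\exp\Big(\frac{\langle Z,u\rangle}\beta-\frac{\langle u,Su\rangle}{2D}\Big)\le A^{1/\beta}\le2\qquad\text{for all }u.$$

So $(\sqrt D\,Z/\beta,S)$ is admissible. The definition of $D$ yields $\mathbb E\|Z\|\le\beta\le A$, which proves the claim.

*Step 2: normalization.* Choose $\omega$ with $\max\Phi\le2$, and put $m_v=\int g_vu\,d\omega$. Maximizing in $S$ and $z$ gives, for each $v\in T$,

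$$\int\varphi(g_v)d\omega+\frac1{2D}\max_{S\in\mathcal S}\int g_v\langle u,Su\rangle d\omega+16\|v-m_v\|_*\le2.\tag{5}$$

All three terms are nonnegative. The mass $\kappa_v=\int g_vd\omega$ satisfies $\varphi(\kappa_v)\le2$ by convexity, so $\kappa_v\le4$. Add a point $\dagger$ to the space and define the probability measures

$$\tilde\pi=\tfrac18\omega+\tfrac78\delta_\dagger,\qquad\tilde\nu_v=\tfrac18g_v\omega+(1-\tfrac{\kappa_v}8)\delta_\dagger .$$

Since $\varphi(x)\le(x-1)^2$,

$$\mathrm{KL}(\tilde\nu_v\|\tilde\pi)=\tfrac18\int\varphi(g_v)d\omega+\tfrac78\varphi\big(\tfrac{8-\kappa_v}7\big)\le\tfrac14+\tfrac78\big(\tfrac37\big)^2<1 .$$

Let $\pi$ and $\nu_v$ be their images under the map $(u,g)\mapsto8u$, $\dagger\mapsto0$. Then $\mathrm{KL}(\nu_v\|\pi)\le1$ and $\bar\nu_v=m_v$. By (5), $\int\langle u,Su\rangle d\nu_v\le32D$ for all $S\in\mathcal S$.

Finally, (5) gives $\|m_v-v\|_*\le1/8$. So the $m_v$ lie in $\mathcal B^*$, and every point of $\frac34\mathcal B^*$ is within $1/4$ of one of them. Hence $\max_v\langle x,m_v\rangle\ge\|x\|/2$. ∎

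**Proof of Proposition 1.** Let $(Z,S)$ be admissible. For $u\in\mathcal B^*$ and real $\lambda$, we have $\mathbb Ee^{\lambda\langle Z,u\rangle}\le2e^{\lambda^2/2}$. Therefore $\Gamma=\mathbb EZZ^T$ satisfies $\sigma(\Gamma)\lesssim1$, and $\mathbb E\max_{u\in U}\langle Z,u\rangle\lesssim\sqrt{\log(2|U|)}$ for finite $U\subset\mathcal B^*$.

The vector $Z$ lies almost surely in the range of $\Gamma$, and $\mathbb E|\Gamma^{-1/2}Z|^2\le d$. So if $U\subset\mathcal B_0^*$ is an $\eta$-net of $\mathcal B_0^*$ for the seminorm $|\Gamma^{1/2}\cdot|$, then

$$(\mathbb E\|Z\|)^2\lesssim\log(2|U|)+\eta^2d.\tag{6}$$

*Item 1.* Sudakov's inequality [15, Section 7.4] provides a net with $\log|U|\lesssim k/\eta^2$. Taking $\eta=(k/d)^{1/4}$ in (6) gives $D\lesssim\sqrt{dk}$. The other inequalities follow from the remarks after Lemma 3.

*Item 2.* By Dudley's theorem [15, Section 8.3], a class of sets of dimension $\mathrm{VC}$ has $L_1$ covering numbers at most $(C/\eta)^{C\,\mathrm{VC}}$, for $\eta\le1$ and any probability measure. Under $\mathcal N(0,\Gamma)$, the $L_1$ distance between the half-spaces of $u$ and $u'$ is $1/\pi$ times the angle between $\Gamma^{1/2}u$ and $\Gamma^{1/2}u'$, when these vectors are nonzero. Their lengths are at most $C$. Discretizing angles and lengths gives a net with $\log|U|\lesssim\mathrm{VC}\log(e/\eta)$. Take $\eta^2=\min(1,\mathrm{VC}/d)$ in (6).

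*Item 3.* A pair admissible for $\|\cdot\|$ is admissible for $\|\cdot\|'$. If $(Z,S)$ is admissible for $\|\cdot\|'$, then $(Z/\lambda,S/\lambda^2)$ is admissible for $\|\cdot\|$.

*Item 4.* The map $A_i^T$ sends the dual ball of $\|\cdot\|_i$ into $\mathcal B^*$. So for $S\in\mathcal S$, the matrix $A_iSA_i^T$ has weak variance at most one for $\|\cdot\|_i$. Take the randomization of Lemma 1 for each $\|\cdot\|_i$, and push it forward by $2A_i^T$. Lemma 3 applies with $H=1$, $\alpha=2$ and $R^2=128\max_iD_i$. ∎

### 6.2 General methodology

**Proof of Lemma 2.**

*Step 1: accepted centers are close.* Let $(a,t)$ and $(a',t')$ be accepted, with $t'\le t$. We show that

$$\|a-a'\|\le56Kt/N.\tag{7}$$

For $0<\theta\le1$ we have $|\psi(\theta y)-\theta\psi(y)|\le\psi^2(y)$ and $\psi^2(\theta y)\le\psi^2(y)$. Hence, at scale $t$, each of the two sums in the definition of $F$ is at most $7K$ in absolute value, for $a'$ as well as for $a$.

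Let $h=a-a'$, and choose $\nu\in\mathcal P$ with $\langle h,\bar\nu\rangle\ge\|h\|/2$. Put

$$y_i=\frac{\langle X_i-a,u\rangle}t,\qquad y_i'=\frac{\langle X_i-a',u\rangle}t=y_i+\frac{\langle h,u\rangle}t.$$

Let $n(u)$ be the number of indices $i$ with $\max(|y_i|,|y_i'|)>1$. The quantity $y_i'-y_i-(\psi(y_i')-\psi(y_i))$ vanishes for all other indices. It is always at most $|y_i'-y_i|$ in absolute value. Summing over $i$ and integrating, we get

$$N\langle h,\bar\nu\rangle\le14Kt+\int|\langle h,u\rangle|\,n(u)\,d\nu^{(K)}(u).$$

We have $n(u)\le N$ and $n(u)\le\sum_i(\psi^2(y_i)+\psi^2(y_i'))$, so $\int n^2d\nu^{(K)}\le14NK$. By (4), $\int\langle h,u\rangle^2d\nu^{(K)}\le\|h\|^2(1+\Lambda/K)$. The Cauchy–Schwarz inequality now gives

$$\frac N2\|h\|\le14Kt+\|h\|\sqrt{14N(K+\Lambda)}\le14Kt+\frac N4\|h\|,$$

which is (7).

Accepted pairs exist, because $F(a,t)\to0$ as $t\to\infty$. Take accepted pairs $(a_n,t_n)$ with $t_n$ tending to the infimum of the accepted scales. By (7), the sequence $(a_n)$ is bounded and its limit points belong to (2). So (2) is nonempty and compact. The accepted pairs form an open set, so the intersection can be restricted to rational pairs, and $\hat\mu_K$ is measurable.

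*Step 2: the mean is accepted.* If $\Sigma=0$, then $F(\mu,t)\le2K$ for all $t$, and $\hat\mu_K=\mu$. Otherwise put

$$t^2=6N\big(\rho^2(\Sigma)+K\sigma^2\big)/K^2 .$$

For every real $y$,

$$\exp\big(\psi(y)+\psi^2(y)\big)\le1+y+6y^2.$$

For $|y|\le1$ this follows from $e^x\le1+x+1.1x^2$, valid for $x\le2$. For $y>1$ the left side is $e^2<8$, and for $y<-1$ it is $1$. Thus the functions

$$f_\pm(u)=\sum_{i=1}^N(\pm\psi+\psi^2)\Big(\frac{\langle Y_i-\mu,u\rangle}t\Big)-\frac{6N\langle u,\Sigma u\rangle}{t^2}$$

satisfy $\mathbb Ee^{f_\pm(u)}\le1$ for every $u$. By Markov's inequality, both integrals $\int e^{f_\pm}d\pi^{(K)}$ are at most $e^{2K}$ with probability at least $1-2e^{-2K}\ge1-e^{-K}$.

On this event, (3) and (4) give, for every $\nu\in\mathcal P$,

$$\sum_{i=1}^N\int(\pm\psi+\psi^2)\Big(\frac{\langle Y_i-\mu,u\rangle}t\Big)d\nu^{(K)}\le\frac{6N}{t^2}\Big(\sigma^2+\frac{\rho^2(\Sigma)}K\Big)+K+2K=4K.$$

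The functions $\pm\psi+\psi^2$ take values in $[-1/4,2]$. Replacing at most $K$ observations therefore leaves $F(\mu,t)\le4K+9K/4<7K$. So $(\mu,t)$ is accepted, and $\|\hat\mu_K-\mu\|\le56Kt/N$. We conclude with $56\sqrt6\le140$. ∎

**Proof of Theorem 1.** Lemma 1 gives $\rho^2(\Sigma)\le32D\sigma^2$. It also gives $\Lambda\le32D$, because $\sigma(xx^T)=\|x\|$. Apply Lemma 2. ∎

### 6.3 Proof of Proposition 2

By scaling, take $\sigma=1$. It suffices to obtain each of the three terms separately.

For samples from $\mathcal N(\mu,S)$, Anderson's lemma implies that every estimator satisfies

$$\sup_\mu\mathbb P(\|\hat\mu-\mu\|>r)\ge\mathbb P(\|G\|>r\sqrt N),\qquad G\sim\mathcal N(0,S);$$

see [14, Theorem 28.7]. The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|\le\sigma^2(S)\le\frac\pi2(\mathbb E\|G\|)^2$. By the Paley–Zygmund inequality, $\mathbb P(\|G\|>0.1\,\mathbb E\|G\|)>1/4$. Maximizing over $S\in\mathcal S$ gives the first term. Taking $S=xx^T$ with $\|x\|=1$ gives the second.

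For the third, compare $Y=0$ with the variable equal to $x/\sqrt\eta$ with probability $\eta=\varepsilon/8$, and to $0$ otherwise. Both have weak variance at most one, and their means are at distance $\sqrt\eta$. In the second case, the adversary can turn the whole sample into zeros with probability at least $7/8$. So in one of the two cases the error is at least $\sqrt\eta/2$ with probability at least $7/16$. ∎

### 6.4 Proof of Theorem 2

Normalize the norm so that $\|e_1\|=1$. Put

$$\ell_j=1+\lfloor\log_2(d/j)\rfloor\asymp\log(ed/j),\qquad\Theta=\max_{s\in\mathcal A}\|(s_j\sqrt{\ell_j})_j\|.$$

Since $e_1\in\mathcal A$, we have $\Theta^2\ge\ell_1$. We will use the fact that every symmetric norm satisfies $\|(x_{\lceil j/2\rceil})_{j\le d}\|\le2\|x\|$.

**Upper bound: $D\lesssim\Theta^2$.** For $1\le l\le\ell_1$, let $I_l=\{j:\ell_j=l\}$. Then $|I_l|\ge d2^{-l-1}$, and $\min I_l\ge\lceil j/2\rceil$ for $j\in I_l$.

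Call $w$ a *profile* if it is nonincreasing, is constant on each $I_l$, takes values in $\{1,\frac12,\dots,2^{-\ell_1}\}$, and satisfies $\|w\|_*\le5$. There are at most $4^{\ell_1}$ profiles.

Let $v\in\mathcal B^*$ be nonnegative and nonincreasing. On each $I_l$, let $w$ be the smallest allowed value that is at least $v_{\min I_l}$. Then $v_j\le w_j\le2v_{\lceil j/2\rceil}+1/d$, so $w$ is a profile. Hence the set $V$ of signed permutations of profiles satisfies the first hypothesis of Lemma 3, with $\alpha=5$.

Fix a profile $w$. For $s\in\mathcal A$, with the infimum taken over positive probability vectors $p$,

$$\inf_p\sum_j\frac{w_j^2\ell_js_j^2}{p_j}=\Big(\sum_jw_js_j\sqrt{\ell_j}\Big)^2\le25\Theta^2.$$

The sum on the left is convex in $p$ and linear in $(s_j^2)_j$, which ranges over a compact convex set. By the minimax theorem, a single $p$ satisfies

$$\sum_j\frac{w_j^2\ell_js_j^2}{p_j}\le26\Theta^2\qquad\text{for all }s\in\mathcal A.\tag{8}$$

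Averaging over the permutations that preserve the blocks, we may take $p$ constant on each $I_l$. Put $q_j=p_j/\ell_j$, so that $\sum_jq_j\le1$.

Let $v=\sum_j\epsilon_jw_je_{\tau(j)}$, with signs $\epsilon_j$ and a permutation $\tau$. Let $\nu_v$ give mass $q_j$ to $\epsilon_j(w_j/q_j)e_{\tau(j)}$, and the remaining mass to $0$. Its mean is $v$.

Let $\pi_w$ be the average of these measures over all $(\epsilon,\tau)$. It gives the same mass as $\nu_v$ to $0$. For $j\in I_l$, it gives mass at least $q_j|I_l|/(2d)\ge q_j2^{-l-2}$ to the $j$-th atom of $\nu_v$. Thus

$$\mathrm{KL}(\nu_v\|\pi_w)\le\sum_jq_j(\ell_j+2)\log2\le3 .$$

Let $S\in\mathcal S$. Averaging $\langle u,Su\rangle\le1$ over the sign changes of $u\in\mathcal B^*$ shows that $(S_{jj}^{1/2})_j$ belongs to $\mathcal A$, as do its permutations. By (8),

$$\int\langle u,Su\rangle d\nu_v=\sum_j\frac{w_j^2S_{\tau(j)\tau(j)}}{q_j}\le26\Theta^2 .$$

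Lemma 3 gives $D\lesssim\Theta^2+\ell_1\lesssim\Theta^2$.

**Lower bound: $k\gtrsim\Theta^2$.** By rearrangement, $\Theta$ is attained at a nonincreasing $s\in\mathcal A$. For every $J\subset\{1,\dots,d\}$, the Cauchy–Schwarz inequality gives

$$\|(s_j\sqrt{\ell_j}\,\mathbf 1_{j\in J})_j\|^2\le\sum_{j\in J}\ell_j.$$

So there is a smallest $a$ with $\sum_{j\le a}\ell_j>\Theta^2/4$, and the coordinates $j<a$ contribute at most $\Theta/2$. Since $\sum_{j\le a}\ell_j\lesssim a\ell_a$, we have $a\ell_a\gtrsim\Theta^2$. Replace $s_j$ by $\min(s_j,s_a)$. Now $s\in\mathcal A$ is constant on $\{1,\dots,a\}$, and $\|(s_j\sqrt{\ell_j})_j\|\ge\Theta/2$.

Define

$$t_j=s_{\lceil j^2/d\rceil},\qquad n(j)=\lfloor\sqrt{jd}\rfloor,\qquad G=(t_jg_j)_{j\le d},$$

where the $g_j$ are independent standard Gaussian variables. Then $t_{n(j)}\ge s_j$ and $\log(en(j)/j)\gtrsim\ell_j$. Moreover $t_j=s_a$ for $j\le n(a)$.

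For $j\le n$, the $\lceil j/2\rceil$-th largest of $|g_1|,\dots,|g_n|$ has expectation at least $c\sqrt{\log(en/j)}$. To see this, apply the Paley–Zygmund inequality to the number of $|g_i|$ above the level $x$ defined by $\mathbb P(|g_1|>x)=3j/(4n)$. Let $G^*$ be the nonincreasing rearrangement of $(|G_j|)_j$, and put $z_j=\mathbb EG^*_{\lceil j/2\rceil}$. We obtain

$$\|z\|\le2\,\mathbb E\|G\|,\qquad z_j\gtrsim t_n\sqrt{\log(en/j)}\quad\text{for }j\le n\le d.\tag{9}$$

The choice $n=n(j)$ gives $\mathbb E\|G\|\gtrsim\Theta$.

It remains to bound the weak variance $\sigma_G^2$ of $G$. It equals $\sum_jy_j^2$, where $y_j=t_jv_j$ for some nonnegative nonincreasing $v\in\mathcal B^*$. Let

$$m_j=\log\big(e\max(j,n(a))/j\big)\ge1.$$

The choice $n=\max(j,n(a))$ in (9) gives $\sum_jy_j\sqrt{m_j}\lesssim\mathbb E\|G\|$. The terms of this sum are nonincreasing, so $y_j\lesssim\mathbb E\|G\|/(j\sqrt{m_j})$.

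For $j>a$ we have $m_a\le m_j(1+\log(j/a))$, whence

$$\sum_{j>a}\frac1{j^2m_j}\lesssim\frac1{am_a}\lesssim\frac1{a\ell_a}\lesssim\frac1{\Theta^2}.$$

Also $\sum_{j\le a}y_j^2\le1$, because $t_j=s_j$ for $j\le a$. Therefore

$$\sigma_G^2\le1+C\frac{(\mathbb E\|G\|)^2}{\Theta^2}\lesssim\frac{(\mathbb E\|G\|)^2}{\Theta^2}.$$

The Gaussian vector $G/\sigma_G$ shows that $k\gtrsim\Theta^2$. Since $k\le D$, the theorem follows. ∎

### 6.5 Proof of Theorem 3

Normalize $\|e_1\|_E=1$ and put $\Theta=\max_{s\in\mathcal A_E}\|s\|_E\ge1$. By von Neumann's trace inequality, the dual norm of a matrix is the $E^*$ norm of its singular values.

**Upper bound.** Use the profiles of Section 6.4 for $E$. There are at most $4n^2$ of them. Let $V$ consist of the matrices $\sum_{j\le n}w_ja_jb_j^T$, where $w$ is a profile and $(a_j)$, $(b_j)$ are orthonormal systems in $\mathbb R^n$ and $\mathbb R^m$. This set satisfies the first hypothesis of Lemma 3, with $\alpha=5$.

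As in (8), each profile has a positive probability vector $p$ such that $\sum_jw_j^2s_j^2/p_j\le26\Theta^2$ for all $s\in\mathcal A_E$. To $v=\sum_jw_ja_jb_j^T$ associate the law $\nu_v$ of

$$\frac{w_J}{p_J}\Big(a_J+\frac g{\sqrt n}\Big)\Big(b_J+\frac{g'}{\sqrt m}\Big)^T,$$

where $J\sim p$ and the standard Gaussian vectors $g,g'$ are independent. Its mean is $v$. Let $\pi_w$ be the same law with all $a_j$ and $b_j$ replaced by zero. Then $\mathrm{KL}(\nu_v\|\pi_w)\le(n+m)/2\le m$.

Fix $S\in\mathcal S$ and write $Q(A)=\langle A,SA\rangle$. Let $\theta,\theta'$ be independent and uniform on the unit spheres of $\mathbb R^n$ and $\mathbb R^m$. They have the same covariances as $g/\sqrt n$ and $g'/\sqrt m$, so

$$\int Q\,d\nu_v=\sum_j\frac{w_j^2}{p_j}\Big[Q(a_jb_j^T)+\mathbb EQ(\theta b_j^T)+\mathbb EQ(a_j\theta'^T)+\mathbb EQ(\theta\theta'^T)\Big].$$

For $\|x\|_{E^*}\le1$, average the inequality $Q(\sum_j\epsilon_jx_ja_jb_j^T)\le1$ over the signs. This shows that $(Q(a_jb_j^T)^{1/2})_j\in\mathcal A_E$, for all orthonormal systems. So the first term in the bracket contributes at most $26\Theta^2$. The other three are averages of the first over random rotations of one or both systems, and obey the same bound. Lemma 3 gives $D\lesssim m\Theta^2+\log(2n)\lesssim m\Theta^2$.

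**Lower bound.** Let $s\in\mathcal A_E$ attain $\Theta$. Put $G=\operatorname{diag}(s)W$, where $W$ is an $n\times m$ standard Gaussian matrix with rows $W_i$. If $A\in\mathcal B^*$ has singular values $x_j$ and left singular vectors $a_j$, then

$$\mathbb E\langle G,A\rangle^2=\sum_{i,j}s_i^2x_j^2\langle a_j,e_i\rangle^2\le1,$$

because the doubly stochastic matrix $(\langle a_j,e_i\rangle^2)$ is an average of permutation matrices.

Choose $x\ge0$ with $\|x\|_{E^*}\le1$ and $\langle x,s\rangle=\Theta$. The matrix $\operatorname{diag}(x)W/\|W\|_{\rm op}$ belongs to $\mathcal B^*$. Using the Cauchy–Schwarz inequality and $\mathbb E\|W\|_{\rm op}\le2\sqrt m$,

$$\mathbb E\|G\|\ge\sum_is_ix_i\,\mathbb E\frac{|W_i|^2}{\|W\|_{\rm op}}\ge\Theta\,\frac{(\mathbb E|W_1|)^2}{\mathbb E\|W\|_{\rm op}}\gtrsim\Theta\sqrt m .$$

Hence $k\gtrsim m\Theta^2$. ∎

### 6.6 Proof of Theorem 4

Let $L$ be a large integer and let $Q$ be a power of two in $[12L^2,24L^2)$. Put $n=144L^3$, $d=nQ\asymp L^5$ and $M=\lceil e^L\rceil$. We view $x\in\mathbb R^d$ as $n$ blocks $x_j\in\mathbb R^Q$, with canonical basis $(e_{j,a})$. A *word* is a vector $v=\sum_{j\le n}\epsilon_je_{j,a_j}$, with $\epsilon_j=\pm1$ and $a_j\le Q$.

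*Step 1: a random code.* For a $d\times d$ matrix $A$ with columns $A_{j,a}$, put

$$[A]=\max_j\Big(n\sum_a|A_{j,a}|^2\Big)^{1/2}.$$

This is a norm, and $|Av|\le\sqrt n\,[A]$ for every word $v$. We claim that there are words $v^1,\dots,v^M$ such that:

- (a) $\langle v^i,v^{i'}\rangle\le n/2$ for $i\ne i'$;
- (b) whenever $[A]\le1$, at most $d^3$ indices $i$ satisfy $|Av^i|>2/\sqrt L$.

Draw the words independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $M^2e^{-n/8}$.

For (b) we use Bernstein's inequality in Hilbert space [13, Theorem 3.3]. If the $\xi_j$ are independent and centered, with $|\xi_j|\le b$ and $\sum_j\mathbb E|\xi_j|^2\le B^2$, it states that

$$\mathbb P\Big(\Big|\sum_j\xi_j\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2(B^2+br)}\Big).$$

For fixed $A$ with $[A]\le1$, it applies to $Av=\sum_j\epsilon_jA_{j,a_j}$ with $b=n^{-1/2}$ and $B^2=1/Q$. It gives $\mathbb P(|Av|\ge L^{-1/2})\le2e^{-3L}$. So the probability that $d^3$ of the words reach this level is at most $(2Me^{-3L})^{d^3}\le e^{-Ld^3}$.

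The unit ball of $[\cdot]$ has an $(nL)^{-1/2}$-net of size at most $(36L^2)^{d^2}$. Passing to the nearest point of this net changes $|Av|$ by at most $L^{-1/2}$. A union bound proves the claim for large $L$.

*Step 2: the norm.* Let $H$ be a $Q\times Q$ Hadamard matrix, so that its entries are $\pm1$ and $H^TH=QI$. Define

$$\|x\|=\max\Big(\sqrt n\max_{j\le n}\|Hx_j\|_\infty,\ \max_{i\le M}|\langle x,v^i\rangle|\Big).$$

Item 4 of Proposition 1 gives $D\lesssim\log(d+M)\lesssim L$.

Let $S\in\mathcal S$ have diagonal blocks $S_j$. Then $n\langle h,S_jh\rangle\le1$ for every row $h$ of $H$. Averaging over the rows gives $\operatorname{Tr}S_j\le1/n$, that is, $[S^{1/2}]\le1$.

By (b), the norm of $G\sim\mathcal N(0,S)$ is the largest absolute value in a family of centered Gaussian variables of two kinds. At most $d+d^3$ of them have variance bounded by $1$, and the others, at most $M$ in number, have variance bounded by $4/L$. Hence $\mathbb E\|G\|\lesssim\sqrt{\log d}$, and $k\lesssim\log d$.

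*Step 3: hard distributions.* Put $m=L/(4\log(2Q))$, so that $m\le N$. For $v^i=\sum_j\epsilon_je_{j,a_j}$, define $P_i$ as follows. With probability $1-m/N$, take $Y=0$. Otherwise take $Y=\sqrt{N/m}\,\epsilon_Je_{J,a_J}$, with $J$ uniform in $\{1,\dots,n\}$.

Each linear form in the definition of the norm has second moment at most one under $P_i$, so $\sigma\le1$. The mean of $P_i$ is $\mu_i=\sqrt{m/N}\,v^i/n$. By (a), for $i\ne i'$,

$$\|\mu_i-\mu_{i'}\|\ge\langle\mu_i-\mu_{i'},v^i\rangle\ge\tfrac12\sqrt{m/N}.$$

Let $\bar P$ be defined like $P_i$, with a signed basis vector drawn uniformly among all $2d$ of them. Then

$$\mathrm{KL}(P_i^{\otimes N}\|\bar P^{\otimes N})=m\log(2Q)=L/4.$$

By Fano's inequality [11], any procedure misidentifies a uniformly chosen index $i$ with probability at least $1-(L/4+\log2)/L\ge1/2$. So every estimator has error at least $\frac14\sqrt{m/N}$ with probability at least $1/2$ under some $P_i$. Since $m\asymp d^{1/5}/\log d$, the proof is complete. ∎

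## References

[1] P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

[2] I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

[3] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116.

[4] S. Bahmani. Variational tail bounds for norms of random vectors and matrices. arXiv:2503.17300.

[5] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[6] B. Chugg and A. Ramdas. A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483.

[7] V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 2004.

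[8] J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

[9] J. Depersin and G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995.

[10] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[11] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[12] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. arXiv:1806.06233.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[14] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] Y. Wang, Y. Chen, H. Wang and L. Zhang. Error bounds of median-of-means estimators with VC-dimension. arXiv:2409.03410.
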